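# Sharp Region Counts for Deep Time-to-First-Spike Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider time-to-first-spike networks in which all neurons of a layer have the same positive weights and differ only in their thresholds. Singh, Montúfar and Kutyniok showed that their folding construction fails under this constraint, and left open whether the number of causal regions can grow exponentially with depth. We show that it can, once there are three inputs and the width is proportional to the depth. For three inputs and every fixed depth $L\ge3$, we determine the maximal number of regions at width $m$ up to a constant factor: it is $\Theta(m^{2L-2})$. With two inputs it is only $O(Lm^2)$. We also show that shared-weight networks exactly emulate every ReLU network with $N$ units using $O(N^2)$ neurons in fixed dimension, and that this order is optimal.

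## 1 Introduction

A spiking neural network (SNN) with time-to-first-spike (TTFS) coding represents numbers by the moments at which its neurons fire. With positive weights and a ramp-shaped response, it computes a continuous piecewise linear map. The pieces are the *causal regions*, on each of which the same spikes reach each neuron in time to affect it. Their number is the counterpart of the number of linear regions of a ReLU network.

Singh, Montúfar and Kutyniok [1] singled out the *shared-weight* networks, where each layer has one weight vector and there are no delays. For one layer they counted the regions exactly. For deep networks they gave an upper bound exponential in the product of width and depth. They also proved that their folding block cannot be built with shared weights [1, Lemma C.1], and left open whether exponential growth in depth is possible at all [1, Section 7.3].

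There is good reason for doubt. A shared-weight layer has a single membrane potential, and its neurons always fire in the same order. Widening a gap between incoming spikes never narrows a gap between outgoing spikes. With two inputs, this monotonicity rules out folding. We show that a third input is enough to overcome it.

**Contributions.** Let $R_L(d,m)$ be the maximal number of causal regions of a shared-weight SNN with $d$ inputs and $L$ layers of width $m$.

(i) For three inputs we obtain matching bounds (Theorems 5.1 and 5.2). If $L\ge3$ and $m\ge12L^2$, then
$$\left\lfloor \frac{m}{12L}\right\rfloor^{2L-2}\le R_L(3,m)\le 24\,L^{L-1}\,m^{2L-2}.$$

(ii) For two inputs the count is $O(Lm^2)$ (Proposition 5.1). For fixed $d,L\ge3$ it lies between $\Omega(m^{\lfloor (d-1)/2\rfloor(2L-2)})$ and $O(m^{(d-1)(2L-1)})$ (Theorem 5.3).

(iii) On a bounded set, every ReLU network with $k$ inputs and $N$ units equals a shared-weight SNN of width $N+k+1$ and depth $2N+1$, with affine encoder and decoder (Theorem 6.1). Quadratically many neurons are necessary (Proposition 6.1). The construction also gives $R_L(3,m)\ge2^{\lfloor L/2\rfloor-1}$ whenever $m>L/2$ (Corollary 6.1).

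**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the tools for our constructions. Section 5 proves the region bounds, Section 6 treats emulation, and Section 7 lists open questions.

## 2 Related work

**Linear regions of ANNs.** Lower bounds for deep ReLU and maxout networks rest on folding many regions onto one [4, 5, 7]. Upper bounds usually multiply hyperplane-arrangement counts over the layers [6]. We use folding as well, but the shared-weight constraint requires a different way to implement it.

**Expressivity of SNNs.** Causal pieces were introduced in [3]. For arbitrary positive weights and even depth $L$, the lower bound in [1, Theorem 7.2] is $(m-1)^{L/2}$. For shared weights, [1, Proposition 6.4 and Theorem 7.3] give
$$R_1(d,m)=(m+1)^d-m^d,\qquad R_L(d,m)\le R_1(d,m)\binom{2m-1}{m}^{L-1}.$$
Dold, Elbrächter and Petersen [2] subsequently proved the upper bound $O(m^{(4L-3)(d-1)})$ for arbitrary weights. By running the blocks of [1] in parallel, they obtained $2^{\Omega(dL)}$ regions with unshared nonnegative weights. We know of no earlier depth-dependent lower bound for shared weights. For fixed $d,L\ge3$ and large $m$, ours exceeds the unrestricted lower bounds of both papers.

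ReLU networks are converted exactly into TTFS networks in [9, 10], and approximation by positive-weight networks with affine encoders and decoders is studied in [11]. All three use neuron-specific weights.

**Tools from other areas.** The determinant inequality in our upper bound is an elementary instance of total positivity [12]. Repeated averaging of an ordered list of points is a form of corner cutting [13]. Our final count solves a second-order recurrence along prescribed branches, as in horseshoes for the Hénon map [14]. The facts we need are proved directly.

## 3 Shared-weight TTFS model

### 3.1 Spike times and causal patterns

We write $a_+=\max\{a,0\}$.

**Definition 3.1.** A *shared-weight layer* has weights $w_1,\dots,w_N>0$ and thresholds $0<\theta_1<\dots<\theta_{N'}$. Given incoming spike times $t_1,\dots,t_N$, its potential is
$$P(t)=\sum_j w_j(t-t_j)_+ .$$
Neuron $r$ fires at the unique time $t'_r$ with $P(t'_r)=\theta_r$, and its *causal set* is $\{j:t_j<t'_r\}$. A *shared-weight SNN* is a composition of such layers. The *causal pattern* of an input is the collection of all causal sets. A *causal region* is a nonempty set consisting of all inputs with a given pattern.

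Firing times are continuous in the inputs and parameters, and they commute with a common shift of the inputs. Causal regions are convex, and all firing times are affine on each of them [1, Proposition 5.1].

Increasing a width never lowers the maximal region count. Indeed, on a finite set of inputs, extra neurons with large thresholds fire too late to affect the original ones.

### 3.2 Levels and gaps

The numbers $A_j=P(t_j)$ are the *levels* of the layer. Spike $j$ belongs to the causal set of neuron $r$ exactly when $A_j<\theta_r$. An equality $A_j=\theta_r$ is a *tie*.

**Lemma 3.1.** Given finitely many inputs, the thresholds can be perturbed so that these inputs keep their patterns and have no ties.

*Proof.* Lower the thresholds of the last layer slightly. This makes all of its comparisons strict without changing their outcomes. Repeat for layers $L-1,\dots,1$, each time by an amount small enough to preserve the existing strict inequalities. ∎

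Suppose that $t_1\le\dots\le t_N$, which is automatic after the first layer. Put $W_j=w_1+\dots+w_j$, and define the *gaps* $g_j=t_{j+1}-t_j$ and $g'_r=t'_{r+1}-t'_r$.

**Lemma 3.2.** With $|\cdot|$ denoting length,
$$A_j=\sum_{i<j}W_ig_i,\qquad g'_r=\frac{\theta_{r+1}-\theta_r}{W_N}+\sum_{j\ge2}\Big(\frac1{W_{j-1}}-\frac1{W_j}\Big)\big|[\theta_r,\theta_{r+1}]\cap[0,A_j]\big|. \tag{1}$$
Hence, for a fixed order of the inputs, every level is a nondecreasing function of the levels of any earlier layer.

*Proof.* The potential has slope $W_j$ on $[t_j,t_{j+1}]$, which gives the first formula. Its inverse has slope $1/W_j$ on $[A_j,A_{j+1}]$, where $A_{N+1}=\infty$. Integrating this slope over $[\theta_r,\theta_{r+1}]$ gives the second. ∎

## 4 Geometry of a shared-weight layer

### 4.1 Running averages

When incoming spikes are far apart, a shared-weight layer computes running averages. When several of them arrive close together, it can also produce a function with many breakpoints. We describe these two operations abstractly.

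A *signal* is a continuous function of a parameter $x\in\mathbb R^k$. For nonempty finite sets $B,C\subset\mathbb R$, let
$$f_{B,C}(v)=\frac1{|B||C|}\sum_{\beta\in B}\sum_{\alpha\in C}(\beta-\alpha-v)_+ .$$
The differences $\beta-\alpha$ are the *knots*.

**Definition 4.1.** A *program* starts from a list of linear input signals and applies finitely many *steps*. A step takes a list $(\xi_1,\dots,\xi_N)$, chooses weights $w_j>0$, and sets
$$\bar\xi_j=\frac1{W_j}\sum_{i\le j}w_i\xi_i,\qquad \mu_j=\frac{w_j}{W_j}.$$
For $j=1,\dots,N$ in turn, it then outputs:

- optionally one *kink* $\bar\xi_{j-1}-\mu_jf_{B,C}(v)+c$, where $v=\xi_j-\bar\xi_{j-1}$ and $c$ is any constant;
- any number of copies, possibly none, of the *average* $\bar\xi_j$.

A kink is allowed only if $j\ge2$ and $\xi_j$ is an average output by the preceding step. A kink has *cost* $|B|$. An average has cost $1$, or $|C|$ if the next step makes a kink from it.

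**Lemma 4.1.** For every program and bounded set $D\subset\mathbb R^k$, there is a shared-weight SNN with one layer per step, in which each signal has as many neurons as its cost. Its inputs are the increasing times $\Lambda j+\xi_j(x)$, where the $\xi_j$ are the input signals and $\Lambda$ is a large constant. For $x\in D$:

(a) each signal equals the mean firing time of its neurons, up to an additive constant;

(b) for every kink and knot, the causal pattern determines whether $v(x)<\beta-\alpha$.

*Proof.* We assign *slots* $a_1<\dots<a_N$ to each list. Every neuron of $\xi_j$ will fire at $\Lambda a_j$ plus a continuous function of $x$ that is independent of $\Lambda$. For an average, this function will be $\xi_j+o$, with a freely prescribed constant offset $o$. All identities below hold on $D$ once $\Lambda$ is large.

Split the weight $w_j$ among the neurons of $\xi_j$, equally if $\xi_j$ is a kink. Let $a_j<a<a_{j+1}$, where $a_{N+1}=\infty$. For bounded $y$,
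$$P(\Lambda a+y)=\kappa+W_j(y-\bar\xi_j),$$
where $\kappa$ does not depend on $x$ or $y$. The threshold $\kappa+W_jo$ therefore gives the firing time $\Lambda a+\bar\xi_j+o$. Different copies of $\bar\xi_j$ receive different slots in $(a_j,a_{j+1})$.

For a kink, write $C=\{\alpha_1<\dots<\alpha_n\}$ and
$$H(z)=z-\frac{\mu_j}{n}\sum_i(z-\alpha_i)_+ .$$
This function is increasing and concave, with final slope $W_{j-1}/W_j$. Thus
$$H^{-1}(y)=y+\sum_i\eta_i(y-o_i)_+,$$
where $o_i=H(\alpha_i)$, $\eta_i>0$ and $W_{j-1}\sum_i\eta_i=w_j$. Give the $n$ neurons of $\xi_j$ the offsets $o_i$ and the weights $W_{j-1}\eta_i$. Then, for a constant $\kappa'$,
$$P(\Lambda a_j+\xi_j+y)=\kappa'+W_{j-1}\big(v+H^{-1}(y)\big).$$
The neuron with threshold $\kappa'+W_{j-1}\beta$ fires when $y=H(\beta-v)$, that is, at time
$$\Lambda a_j+\bar\xi_{j-1}+\beta-\frac{\mu_j}{n}\sum_i(\beta-\alpha_i-v)_+ .$$
Taking the mean over $\beta\in B$ gives (a), with slot $a_j$. The $i$th neuron of $\xi_j$ is causal exactly when $o_i<H(\beta-v)$, which gives (b). The thresholds are positive for large $\Lambda$, and they are distinct because the firing times are. ∎

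### 4.2 Steerable configurations

All weights are positive, so an average contains every signal that precedes it. We need to cancel unwanted contributions exactly, and to keep this ability from one layer to the next.

Our signals will be linear combinations of finitely many named functions. We treat the names as linearly independent symbols, add a further symbol $\mathbf e$, and represent a signal $\xi$ by the vector $\mathbf e+\xi$. The coefficient of $\mathbf e$ is the *mass* of a vector. Averages are then weighted partial sums, rescaled to mass one, and differences of signals have mass zero. Identities between such vectors remain true when the functions are substituted.

**Definition 4.2.** Let $X=(x_1,\dots,x_N)$ and $Z=(z_1,\dots,z_p)$ be sequences in a finite-dimensional real vector space $E$. The pair $(X;Z)$ is *steerable in $E$* if $X$ spans $E$ and, when $p\ge1$, there are weights $w_i>0$ such that:

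- the sequence $\Sigma$ of partial sums of $w_1x_1,\dots,w_Nx_N$ ends in $z_1$;
- the pair $(\Sigma;z_2,\dots,z_p)$ is steerable in $E$.

We call the $z_i$ *targets*. Since $X$ spans $E$, a small change of weights makes the total differ from $z_1$ in any chosen direction. The simplest steerable pair is $(x;x,\dots,x)$ in $\mathbb Rx$.

**Lemma 4.2.**

(a) Steerability is an open condition, and the weights can locally be chosen continuously. It is preserved by linear isomorphisms and by positive rescaling of individual vectors.

(b) If $(X;Z)$ is steerable in $E$ and $y$ is any vector of a space containing $E$, then
$$(X,y;\ y+z_1,\ y+z_1+z_2,\ \dots,\ y+z_1+\dots+z_p)$$
is steerable in $E+\mathbb Ry$.

(c) If $(X;Z)$ becomes steerable when $x_i$ is replaced by $x_i+ax_{i+1}$ with $a>0$, then it is steerable.

(d) Let $(X;Z)$ be steerable in $E$ and let $h\notin E$. Let $Y$ be a sequence in $E\oplus\mathbb Rh$ whose $h$-coordinates are nonzero and alternate in sign up to some index $r>p$, and vanish afterwards. Inserting $Y$ as a block anywhere in $X$ gives a steerable pair in $E\oplus\mathbb Rh$.

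*Proof.* Each claim is clear for $p=0$. We use induction on $p$.

(a) A small change of $X$ and $z_1$ is compensated by continuously adjusting the weights of a basis contained in $X$. The partial sums move continuously, so the induction hypothesis gives openness. Isomorphisms leave the weights unchanged, and rescalings are absorbed into them.

(b) Keep the weights of $X$ and give $y$ weight one. The partial sums are $(\Sigma,y+z_1)$. Apply the induction hypothesis to $(\Sigma;z_2,\dots,z_p)$ and the vector $y+z_1$.

(c) Let $w$ and $\tilde\Sigma$ be the weights and partial sums for the modified sequence. Use the same weights for $X$, except that $w_{i+1}$ becomes $w_{i+1}+aw_i$. The new partial sums satisfy $\Sigma_j=\tilde\Sigma_j$ for $j\neq i$. Moreover, $\tilde\Sigma_i$ is a convex combination of $\Sigma_i$ and $\Sigma_{i+1}$ with both coefficients positive. Rescale it and apply the induction hypothesis.

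(d) Choose $\beta_i>0$ so that the first $r$ of the $h$-coordinates of the vectors $\beta_iy_i$ have absolute values $1,2,\dots,2,1$. The partial sums of these coordinates alternate up to index $r-1$ and vanish afterwards.

Give the block the weights $\gamma\beta_i$. Its total lies in $E$ and is $O(\gamma)$. We can therefore change the weights of $X$ by $O(\gamma)$ so that the overall total remains $z_1$.

Apply to the partial sums the isomorphism that fixes $E$ and sends $h$ to $h/\gamma$. As $\gamma\to0$, they converge to $\Sigma$ with an inserted block of the same type, with $r-1$ in place of $r$. By induction, the limit is steerable with targets $z_2,\dots,z_p$. By (a), the same holds for small $\gamma>0$. ∎

**Corollary 4.1.** If $(\Sigma,Q+v,v+T;\ z_2,\dots,z_p)$ is steerable in $E$, then $(\Sigma,Q,v,T;\ Z_T)$ is steerable in $E+\mathbb RT$, where
$$Z_T=(T+z_2,\ T+z_2+z_3,\ \dots,\ T+z_2+\dots+z_p).$$

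*Proof.* Append $T$ by (b). By (c), replace $v+T$ by $v$, and then $Q+v$ by $Q$. ∎

## 5 Causal region complexity for deep shared-weight SNNs

### 5.1 Upper bounds

**Proposition 5.1.** $R_L(2,m)\le1+2m+2(L-1)m(m-1)$.

*Proof.* For either order of the inputs, all levels are nondecreasing in $|t_2-t_1|$ by Lemma 3.2. The first level of each layer is zero. Each of the remaining $m+(L-1)m(m-1)$ comparisons therefore changes at most once on each side of $t_1=t_2$. ∎

With three inputs, a layer draws up to $m^2$ lines in each existing planar region. The usual argument thus allows a factor $m^4$ per layer. We reduce this to $m^2$ by showing that two boundaries from the same layer meet at most once in an entire ordering cone.

**Theorem 5.1.** For $L\ge3$ and $m\ge2$, we have $R_L(3,m)\le24(Lm^2)^{L-1}$.

*Proof.* Put $K=Lm^2$. It suffices to show that at most $4K^{L-1}$ patterns occur on the cone $t_1\le t_2\le t_3$.

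*Step 1: walls.* The first-layer levels $x=A_2$ and $y=A_3$ are linear coordinates on this cone modulo shifts. Choose one point for each pattern, and a triangle $\Delta=\{0\le x\le y\le M\}$ containing these points. By Lemma 3.1 we may assume that they have no ties. Their patterns then survive small changes of the thresholds.

A *wall* is a nonempty set $\{A_j=\theta_r\}\subset\Delta$, for a level and a threshold of the same layer. There are at most $K$ walls.

Process the thresholds one at a time, from the first layer to the last, and cut $\Delta$ along their walls. At each stage we have a subdivision into convex polygons on which the levels of the current layer are affine. Before cutting, perturb the threshold so that it differs from the values of these levels at all current vertices.

Each new wall is then a polygonal one-dimensional manifold with endpoints on $\partial\Delta$. It meets each current edge at most once, and its level has nonzero gradient on every polygon it crosses. Walls of the same threshold are disjoint, except for a common endpoint in the first layer. Thus any two walls have finite intersection.

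*Step 2: ordered gradients.* For levels of the same layer, we claim that
$$\det(\nabla A_i,\nabla A_j)\ge0\qquad\text{for } i<j. \tag{2}$$
This is clear in the first layer. By (1), $\nabla g'_r$ is a nonnegative combination of those $\nabla A_j$ with $\theta_r<A_j<\theta_{r+1}$. These index sets move to the right as $r$ increases, so bilinearity gives $\det(\nabla g'_r,\nabla g'_{r'})\ge0$ for $r<r'$.

In the next layer, $A'_i$ is a nonnegative combination of the gaps $g'_r$ with $r<i$, and $A'_j-A'_i$ is one of those with $i\le r<j$. Bilinearity again gives (2).

Orient a wall $\Gamma=\{A_j=\theta_r\}$ by the tangent $(-\partial_yA_j,\partial_xA_j)$. By Lemma 3.2, $x$ is nonincreasing and $y$ is nondecreasing along $\Gamma$, so it has no closed component. The boundary of $\Delta$ consists of two paths from $(0,0)$ to $(M,M)$ along which $A_j$ is nondecreasing. Each meets $\Gamma$ at most once, so $\Gamma$ is a single arc.

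The derivative of $A_i$ along this arc is $\det(\nabla A_j,\nabla A_i)$. By (2), the levels $A_i$ of the same layer are nonincreasing along $\Gamma$ for $i<j$, and nondecreasing for $i>j$.

*Step 3: pairs that rarely meet.* If a level is monotone along a subarc of $\Gamma$, then any other wall of that level meets the subarc at most once, because the intersection is finite and connected. So two walls of the same layer meet at most once. A first-layer wall is parallel to an axis. All levels are monotone along it, and it meets every other wall at most once.

Now let $\Gamma$ be a wall of the second-layer level $A_j$, and let $\vartheta$ be the $j$th threshold of the first layer. Split $\Gamma$ into two subarcs.

- Where $y\le\vartheta$, formula (1) shows that the first layer's output gaps with index at least $j$ are constant. The second-layer levels $A_i$ are therefore constant for $i\ge j$, and they are nonincreasing for $i<j$. Hence all later levels are nonincreasing.
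- Where $y>\vartheta$, formula (1) gives $\partial_yA_j=0$. The subarc is vertical, and all levels are nondecreasing.

Thus $\Gamma$ meets every other wall at most twice.

*Step 4: recursion.* We claim that, for $\ell\ge3$, two walls from the first $\ell$ layers have at most $2K^{\ell-3}$ common points. Step 3 proves this for $\ell=3$, and for two walls of the same layer.

For $\ell\ge4$, it remains to consider a wall $\Gamma'$ of layer $\ell$ and an earlier wall $\Gamma$. By induction, the other walls of the first $\ell-1$ layers cut $\Gamma$ into at most $K\cdot2K^{\ell-4}$ edges. The wall $\Gamma'$ meets each edge at most once, which proves the claim.

Every vertex of the final subdivision is a corner of $\Delta$, an endpoint of a wall, or a common point of two walls. Their number is at most
$$3+2K+\binom K2\,2K^{L-3}\le2K^{L-1}.$$
By Euler's formula there are at most $4K^{L-1}$ polygons. Each chosen pattern is the pattern of the interior of one of them. ∎

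### 5.2 Lower bounds

**Idea of the construction.** Layer $\ell$ compares one function $v_\ell$ of the input with about $n^2$ knots. This takes only $O(Ln)$ neurons, because every pair of a level and a threshold can supply a knot. The resulting kinks contain a sawtooth in $v_\ell$, which enters $v_{\ell+2}$. Steerability lets us cancel all older contributions, so the $v_\ell$ obey an exact second-order recurrence. We then solve this recurrence backwards along any prescribed sequence of teeth.

We first define the sawtooth. For an integer $n\ge1$ and a *scale* $\rho>0$, let
$$B_+=\{4i\rho,\ (4i+3)\rho\}_{0\le i<n},\quad B_-=\{(4i+1)\rho,\ (4i+2)\rho\}_{0\le i<n},\quad C=\{-4ni\rho\}_{0\le i<n}.$$
Put $f_\pm=f_{B_\pm,C}$ and
$$\varphi=\frac{f_++f_-}{2},\qquad h=\frac{f_+-f_-}{2}-\frac{\rho}{8n^2}.$$
The function $2n^2(f_+-f_-)$ is a sum of $n^2$ trapezoids with disjoint supports. It equals $v-4i\rho$ on the interval $J_i=(4i\rho,(4i+1)\rho)$, for $0\le i<n^2$. Consequently,
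$$h(J_i)=\Big(-\frac\rho{8n^2},\frac\rho{8n^2}\Big),\qquad v,\varphi(v)\in[0,4n^2\rho]\ \text{ for }v\in J_i. \tag{3}$$

Suppose that a list contains $q$ consecutive copies of an average $z$. Let $T$ be the average of everything before them, and put $v=z-T$. Weight the copies so that each has the same ratio $\mu_j=\mu$, and let $\lambda=1-\mu$. After $i$ copies, the average is
$$\omega_i=z-\lambda^iv.$$
At copy $i+1$, output the kink with sets $\lambda^iB_\pm$ and $\lambda^iC$, using the sign $(-1)^i$. With suitable additive constants, these kinks are
$$\pi_i=z-\lambda^i\big(v+\mu\varphi(v)+(-1)^i\mu h(v)\big),\qquad 0\le i<q. \tag{4}$$
We call this operation a *reading of $v$* of length $q$. If $v$ lies in one of the $J_i$, the causal pattern tells which, by Lemma 4.1(b).

**Lemma 5.1.** Let $n\ge L\ge3$ and $\rho_2,\dots,\rho_L>0$. There is a program with three input signals, linear in $(s,u)\in\mathbb R^2$, and $L$ steps, each of total cost at most $12Ln$, with the following properties.

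Step $\ell\ge2$ reads a function $v_\ell$ at scale $\rho_\ell$. Write $\varphi_\ell=\varphi(v_\ell)$ and $h_\ell=h(v_\ell)$, taken at that scale. Then $v_2=s$, the difference $v_3-u/2$ depends only on $s$, and
$$v_{\ell+1}=c_\ell v_\ell+c'_\ell\varphi_\ell+\tau_\ell h_{\ell-1}\qquad(3\le\ell<L). \tag{5}$$
The constants $c_\ell,c'_\ell,\tau_\ell>0$ do not depend on $n$ or on the scales.

*Proof.* We treat $s,u,\varphi_\ell,h_\ell$ as independent symbols. All weights are chosen in this formal setting, so they do not depend on $n$ or on the scales. Let
$$E_\ell=\operatorname{span}\{\mathbf e,s,u,\varphi_j,h_j:2\le j<\ell\}.$$
For $3\le\ell\le L$ we establish the following invariant.

> $(I_\ell)$ Step $\ell$ outputs $(X,\pi_0,\dots,\pi_{L-1},b,Z)$. The $\pi_i$ come from a reading of $v_\ell$ of length $L$, and $b=\omega_L$. The list $Z=(z_1,\dots,z_{L-\ell})$ consists of averages, with $z_1$ output $L$ times if $\ell<L$. The pair $(X,v_\ell,b;Z)$ is steerable in $E_\ell$.

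The vector $v_\ell$ has mass zero and does not occur in the actual list. In the steerable pair, it takes the position of the kinks.

*Completing a step.* Suppose that the list entering step $\ell$ ends with $L$ copies of an average $z_1$, followed by $z_2,\dots,z_{L-\ell+1}$. Suppose that the earlier entries have been weighted, with total $T$ of mass one, and put $v_\ell=z_1-T$. It is enough to find a subsequence $X'$ of their partial sums such that
$$(X',v_\ell,T;\ Z_T)\ \text{ is steerable in }E_\ell. \tag{6}$$
Indeed, read $v_\ell$ at the copies of $z_1$ with a small ratio $\mu$, and give the remaining targets weight one. As $\mu\to0$, the partial sum after the last copy tends to $T$, and the later ones tend to $Z_T$. Output the averages corresponding to $X'$, the kinks, and the averages corresponding to these last partial sums. Lemma 4.2(a) gives $(I_\ell)$.

*The first two steps.* Take the input signals $0,\ 2s,\ 3u-2s$. With unit weights their averages are $0,s,u$. Step 1 outputs these once, $4L+3$ times and $L-2$ times, respectively.

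Step 2 uses the ratio $\mu=1/2$ at all copies of $s$, and reads $v_2=s$ at the first $4L+2$ of them. It outputs the $2L+1$ triples
$$(\pi_{2j},\ \pi_{2j+1},\ \omega_{2j+2}),\qquad 0\le j\le2L,$$
followed by $b=\omega_{4L+3}$. Give each copy of $y=\mathbf e+u$ the total weight of the entries that precede the first copy. The resulting averages $z_j$ are proportional to $b+jy$, for $1\le j\le L-2$. Output them, with $z_1$ repeated $L$ times.

*The third step.* Put $\varepsilon=2^{-4L-3}$, $g=s+\varphi_2/2$ and $E=\operatorname{span}\{b,g,y\}$. Then $E_3=E\oplus\mathbb R\varphi_2\oplus\mathbb Rh_2$, and
$$\begin{aligned}
\pi_i&=b-(2^{-i}-\varepsilon)g-\tfrac\varepsilon2\,\varphi_2-(-1)^i2^{-i-1}h_2,\\
\omega_i&=b-(2^{-i}-\varepsilon)g+\tfrac12(2^{-i}-\varepsilon)\,\varphi_2 .
\end{aligned}$$
Modulo $E$, the members of each triple have sign patterns $(-,-)$, $(-,+)$ and $(+,0)$. Every vector of $E_3/E$ is thus a combination of them with strictly positive coefficients. We may therefore choose the weights so that the partial sums at the ends of the triples are congruent to
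$$\underbrace{\varphi_2,-\varphi_2,\varphi_2,\dots}_{L},\quad \underbrace{h_2,-h_2,h_2,\dots}_{L},\quad 0.$$
Rescale these weights so that the last partial sum $Q$ has mass $1/2$. Then $Q=b/2-ag$ for some $a>0$. Give $b$ weight $1/2$, so that
$$T=Q+b/2,\qquad v_3=z_1-T=y/2-Q.$$
In particular, $v_3-u/2$ is a combination of $s$ and $\varphi_2$.

By Lemma 4.2(a) and (b), the pair $(y/2,z_1;z_2,\dots,z_{L-2})$ is steerable in $\operatorname{span}\{b,y\}$. Its first two entries are $Q+v_3$ and $v_3+T$. By Corollary 4.1, $(Q,v_3,T;Z_T)$ is steerable in $\operatorname{span}\{b,y,T\}=E$. Inserting the two alternating blocks by Lemma 4.2(d) gives (6) for $\ell=3$.

*The inductive step.* Assume $(I_\ell)$ with $\ell<L$. Since $h_{\ell-1}\in E_\ell$, we can perturb the weights of $(X,v_\ell,b)$ from Definition 4.2, continuously in a small parameter $\tau\ge0$, so that
$$\sum_iw_ix_i+cv_\ell+w_bb=z_1-\tau h_{\ell-1}. \tag{7}$$
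Let $\Sigma$ be the sequence of partial sums of the $w_ix_i$.

Let $\mu$ and $\lambda$ be the parameters of the reading of $v_\ell$. Choose $\beta_0,\dots,\beta_{L-1}>0$ so that the numbers $\beta_i\lambda^i$ are $1,2,\dots,2,1$, and put $\beta=\sum_i\beta_i$. By (4), the $h_\ell$-coordinates of the first $L-1$ partial sums of the $\beta_i\pi_i$ are nonzero and alternate in sign. The full sum is
$$\sum_i\beta_i\pi_i=\beta b-\kappa v_\ell-\kappa'\varphi_\ell,\qquad \kappa,\kappa'>0.$$

In the actual list, give $x_i$ the weight $w_i$, give $\pi_i$ the weight $\delta\beta_i$, and give $b$ the weight $w_b-\delta\beta$. Here $\delta>0$ is small. Let $Q$ and $T$ be the partial sums at $\pi_{L-1}$ and at $b$. By (7), $T$ has mass one and
$$v_{\ell+1}=z_1-T=(c+\delta\kappa)v_\ell+\delta\kappa'\varphi_\ell+\tau h_{\ell-1}.$$
This is (5).

To verify (6), note that $Q+v_{\ell+1}=z_1-(w_b-\delta\beta)b$ and $v_{\ell+1}+T=z_1$. Hence all entries of
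$$(\Sigma,\ Q+v_{\ell+1},\ v_{\ell+1}+T;\ z_2,\dots,z_{L-\ell})$$
lie in $E_\ell$. At $\tau=\delta=0$, this is exactly the steerable pair of partial sums supplied by Definition 4.2. It remains steerable for small $\tau,\delta>0$, which we now fix.

By Corollary 4.1, $(\Sigma,Q,v_{\ell+1},T;Z_T)$ is steerable in $E_\ell+\mathbb RT=E_\ell\oplus\mathbb R\varphi_\ell$. Insert the partial sums at $\pi_0,\dots,\pi_{L-2}$ between $\Sigma$ and $Q$. Their $h_\ell$-coordinates alternate, and there are more of them than there are targets. Lemma 4.2(d) gives (6) for $\ell+1$.

*Costs.* A kink costs $2n$, and an average used in a reading costs $n$. The first two steps cost $(4L+2)n+L$ and $(9L+4)n+3L-1$. The list $X$ has length $2L+1$ after step 3 and grows by $L$ per step. Each step from the third onward therefore costs at most $L^2+3Ln$. For $n\ge L\ge3$, all these numbers are at most $12Ln$. ∎

**Theorem 5.2.** For $L\ge3$ and $m\ge12L^2$,
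$$R_L(3,m)\ge\lfloor m/(12L)\rfloor^{2L-2}.$$
These patterns can be attained by inputs with $t_1<t_2<t_3$.

*Proof.* Apply Lemma 5.1 with $n=\lfloor m/(12L)\rfloor$. Choose scales $\rho_2\ge\dots\ge\rho_L>0$ such that
$$4n^2\rho_\ell(1+c_\ell+c'_\ell)<\tau_\ell\,\frac{\rho_{\ell-1}}{8n^2}\qquad(3\le\ell<L). \tag{8}$$
Write $J_{\ell,i}$ for the interval $J_i$ at scale $\rho_\ell$. Fix any sequence $(i_2,\dots,i_L)\in\{0,\dots,n^2-1\}^{L-1}$.

Pick values $v_L\in J_{L,i_L}$ and $v_{L-1}\in J_{L-1,i_{L-1}}$. Suppose that $v_{\ell+1}$ and $v_\ell$ have been chosen in their intervals, where $\ell\ge3$. By (3) and (8),
$$\frac{|v_{\ell+1}-c_\ell v_\ell-c'_\ell\varphi_\ell|}{\tau_\ell}<\frac{\rho_{\ell-1}}{8n^2}.$$
By (3) again, some $v_{\ell-1}\in J_{\ell-1,i_{\ell-1}}$ solves (5). Continue down to $v_2$.

The map $(s,u)\mapsto(v_2,v_3)$ is a bijection of $\mathbb R^2$. So some input produces the chosen $v_2$ and $v_3$, and by (5) it produces all the other chosen values. Let $D$ contain one such input for each sequence, and apply Lemma 4.1. The causal pattern determines every $i_\ell$, so the $n^{2L-2}$ points of $D$ have distinct patterns. ∎

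### 5.3 More than three inputs

**Theorem 5.3.** Let $d,L\ge3$, $k=\lfloor(d-1)/2\rfloor$ and $m\ge12kL^2$. Then
$$\left\lfloor\frac m{12kL}\right\rfloor^{k(2L-2)}\le R_L(d,m)\le\big((m+1)^d-m^d\big)\left(\sum_{i=0}^{d-1}\binom{m^2}{i}\right)^{L-1}.$$

*Proof.* For the upper bound, Lemma 3.1 lets us count only patterns without ties. The first layer contributes at most $R_1(d,m)$. Each later layer cuts each existing region by at most $m^2$ hyperplanes, in dimension $d-1$ modulo shifts. The usual arrangement bound gives the remaining factors.

For the lower bound, we combine two networks $\Phi,\Phi'$ of depth $L$, with $d_1,d_2$ inputs and widths $m_1,m_2$, into one with $d_1+d_2-1$ inputs and width $m_1+m_2$. For each network, fix finitely many strictly increasing inputs with distinct patterns and no ties.

Rescale the first-layer weights and thresholds of $\Phi'$ so that $w'_1=\sum_iw_i$, where $w$ is the first-layer weight vector of $\Phi$. Shift the chosen inputs so that $\sum_iw_it_i=0$ and $t'_1=0$. Multiply all thresholds and chosen inputs of $\Phi'$ by a large constant. Every spike of $\Phi'$ other than $t'_1$ now comes after every spike of $\Phi$.

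Use the inputs $(t,t'_2,\dots,t'_{d_2})$, the first-layer weights $(w,w'_2,\dots,w'_{d_2})$, and the first-layer thresholds of both networks. Once the spikes $t$ have all arrived, they contribute the same potential as one spike of weight $w'_1$ at time zero. Both first layers are therefore reproduced exactly.

In each later layer, concatenate the weights and the thresholds, multiplying those of $\Phi$ by a small $\varepsilon>0$. The neurons of $\Phi$ fire as before. The firing times of those of $\Phi'$ converge to their former values as $\varepsilon\to0$. Hence every pair of chosen patterns occurs.

Combine $k$ networks of width $\lfloor m/k\rfloor$ from Theorem 5.2 in this way. If $d$ is even, let the remaining input arrive very late. ∎

### 5.4 Interpretation

Three spike times, taken modulo shifts, form a two-dimensional input. A fully connected ReLU network on the plane with $L$ hidden layers has at most $\Theta(m^{2L})$ regions, and this order is attained [4, 6]. By Theorems 5.1 and 5.2, a shared-weight SNN reaches the same order with one more layer, although each of its later layers has only $2m$ parameters.

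The obstruction in [1, Lemma C.1] is thus specific to two inputs. With three inputs all levels are still monotone in the gaps. Folding takes place along directions in which one input gap grows while the other shrinks.

## 6 Emulation of ReLU networks

### 6.1 Upper bounds

A *ReLU circuit* with input $x\in\mathbb R^k$ and $N$ units computes $y_i=(g_i+b_i)_+$ for $i=1,\dots,N$. Here $g_i$ is linear in $x,y_1,\dots,y_{i-1}$, and $b_i\in\mathbb R$. Its output is affine in $(x,y)$. This includes feedforward ReLU networks with arbitrary skip connections.

**Theorem 6.1.** On any bounded set, such a circuit equals the composition of an affine encoder, a shared-weight SNN and an affine decoder. The SNN has depth $2N+1$, and all its layers, including the input layer, have $N+k+1$ neurons.

*Proof.* Let $E_i=\operatorname{span}\{\mathbf e,x_1,\dots,x_k,y_1,\dots,y_i\}$. After $2i+1$ steps we will have a list of averages $(X,Z)$ with $|X|=k+1+i$ and $|Z|=N-i$, such that $(X;Z)$ is steerable in $E_i$.

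For $i=0$, start from $(\mathbf e;\mathbf e,\dots,\mathbf e)$ and apply Lemma 4.2(b) with each vector $\mathbf e+x_j$ in turn. Rescaling to mass one gives a list of linear signals. Any such list consists of the unit-weight running averages of another one, which we take as the input.

Suppose that the claim holds for $i-1$. We use two further steps. In both, we use that rapidly increasing weights make averages arbitrarily close to the entries themselves.

In the first step, choose weights on $X$ with total $T=z_1+\tau g_i$, for a small $\tau>0$. Let $\Sigma$ be the resulting averages. At $z_1$, output the kink with $B=\{\tau b_i\}$ and $C=\{0\}$. Its argument is $-\tau g_i$, so it equals
$$\nu=T-\mu\tau y_i$$
for some $\mu>0$. Give $z_2,z_3,\dots$ rapidly increasing weights, and call their averages $\tilde Z$. By Lemma 4.2(a), $(\Sigma;\tilde Z)$ is steerable in $E_{i-1}$. Output $(\Sigma,\nu,\tilde Z)$.

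In the second step, give $\Sigma$ rapidly increasing weights, so that its averages $\tilde\Sigma$ still form a steerable pair with $\tilde Z$. Give $\nu$ any positive weight, and normalize the total weight so far to one. The average $\tilde\nu$ at $\nu$ has nonzero $y_i$-coefficient. Give each target weight one. Lemma 4.2(b), applied with $\tilde\nu$, proves the claim for $i$.

Every signal has cost one, and the final list spans $E_N$. By Lemma 4.1(a), all $x_j$ and $y_i$ are affine functions of the final firing times. ∎

**Corollary 6.1.** For $L\ge4$ and $m>L/2$, we have $R_L(3,m)\ge2^{\lfloor L/2\rfloor-1}$.

*Proof.* Let $N=\lfloor L/2\rfloor-1$ and $k=1$. The three input signals $0,2x,-2x$ have unit-weight averages $0,x,0$. Output these, with the last repeated $N$ times. The second step in the proof above, with $\Sigma=(\mathbf e)$ and $\nu=\mathbf e+x$, then produces the initial steerable pair. So three inputs, width $N+2\le m$ and depth $2N+2\le L$ suffice for every circuit with one input and $N$ units.

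The $N$th iterate of $x\mapsto|2x-1|=2(2x-1)_+-(2x-1)$ is such a circuit, and it has $2^N$ affine pieces on $[0,1]$. Causal regions are convex and the network is affine on each, so the encoded segment meets at least $2^N$ of them. ∎

### 6.2 Lower bounds

Theorem 6.1 uses $O(N^2)$ neurons for fixed $k$. This order is necessary because two ReLU layers can place quadratically many breakpoints freely, an idea we take from [8].

**Proposition 6.1.** For every $n$, there is a ReLU network with one input and two hidden layers of width $n$ such that every shared-weight SNN computing it on $[0,n]$, with affine encoder and decoder, has at least $n^2/3$ neurons, input neurons included.

*Proof.* Choose numbers $z_{ij}\in(j-1,j)$, for $1\le i,j\le n$, that are algebraically independent over $\mathbb Q$. Let $F_i$ be continuous and affine on each $[j-1,j]$, with $F_i(0)=1$ and $F_i(z_{ij})=0$ for all $j$. On $[0,n]$, it is an affine function of the units $(x-j)_+$ with $0\le j<n$. The network $\sum_i(F_i)_+$ has a breakpoint at every $z_{ij}$.

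Suppose that a shared-weight SNN with $S$ neurons computes this function. Each neuron has one outgoing weight, counting decoder weights. It also has either one threshold or two encoder coefficients. Let $\mathbb F$ be the field generated by these at most $3S$ numbers.

After the decoder bias is subtracted, every affine piece has coefficients in $\mathbb F$. Every breakpoint is the intersection of two such pieces, and so lies in $\mathbb F$. Comparing transcendence degrees gives $n^2\le3S$. ∎

## 7 Conclusion

Sharing one positive weight vector across each layer does not prevent a TTFS network from benefiting from depth. Two inputs allow only linear growth in depth. Three inputs allow exponential growth at proportional width, and the exact order $m^{2L-2}$ at every fixed depth $L\ge3$. The same cancellation method reproduces arbitrary ReLU networks with an optimal number of neurons, up to a constant factor.

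**Future work.** For $d\ge4$, Theorem 5.3 shows that the exponent of $m$ has order $dL$, but its exact value remains open. Our lower bounds let the width grow with the depth, and we make no claim about fixed width. The constructions also use widely separated weights and time scales. It would be useful to know how many regions remain when weight ratios and temporal precision are bounded.
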